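# Tight Bounds on the Semantic Depth of Termination Proofs for General Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Marchiori's method for proving termination splits a general logic program into an acyclic part, which needs no semantic information, and an acceptable part, which does. We determine how far such splitting can go when the program may first be rewritten. The *semantic depth* of an atom is the largest number of calls, on one chain of calls from it, for which the proof may consult a model. Over a language with infinitely many constants and function symbols, every acceptable program can be rewritten so that an atom of level $h$ gets level $O(h+1)$ and semantic depth at most $(1+o(1))\alpha(h)$, where $\alpha$ is the inverse Ackermann function. This is optimal. If a program for list membership has levels bounded by a primitive recursive function of the position at which the search stops, then its semantic depth is at least $\alpha(N)-O(1)$ on some list of length $N$. If whole clauses must be assigned to one part or the other, as in Marchiori's method, and levels may grow only by a constant factor, then the optimal worst-case depth is $\Theta(\log\log h)$. We also show that an up-acceptable program need not terminate, contrary to a theorem of Marchiori, and give a side condition under which it does.

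## 1. Introduction

General logic programs (GLP's) allow negated atoms in clause bodies. Negation as failure (Clark, 1978) and constructive negation (Chan, 1988) resolve such an atom through a subsidiary computation, so their usefulness depends on termination.

There are two classical ways of proving termination of a GLP. *Acyclicity* (Apt & Bezem, 1991) asks for a level mapping that decreases from the head of every ground clause instance to each body literal. It yields termination under every selection rule. *Acceptability* (Apt & Pedreschi, 1993) asks for the decrease only when the literals further to the left are true in a model. It yields termination under the Prolog selection rule. With constructive negation, both conditions are also necessary for the termination of all ground queries (Marchiori, 1996a).

Models are the troublesome ingredient of such proofs. Marchiori (1996b) therefore proposes to prove acceptability for one part of a program and acyclicity for the rest, with the aim of minimizing the use of semantic information. We ask what the minimum is. As a measure we take the *semantic depth*: the largest number of calls on one chain that are treated by acceptability rather than by acyclicity.

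We allow the program to be replaced by any other that defines the same relations, so our lower bounds do not reflect an accident of programming. Something must then be preserved, because acyclic programs already compute all total recursive functions (Bezem, 1993). We preserve levels up to a constant factor. This keeps the depth of recursion, and it keeps every bounded non-ground atom bounded. Writing $h$ for the least possible level of an atom in the given program, and working in a language with infinitely many symbols, we obtain the following results.

- If each body literal may be treated separately, semantic depth $\alpha(h)+O(\sqrt{\alpha(h)}+1)$ can always be achieved (Theorem 4.2).
- For list membership, depth $\alpha(h)-O(1)$ is necessary in the worst case, even if levels may grow by an arbitrary primitive recursive function (Theorem 5.6).
- If whole clauses must be treated in one way or the other, the optimal worst-case depth is $\Theta(\log\log h)$ (Theorems 4.2 and 6.2).

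Thus splitting by clauses can be improved from $\log\log h$ to $\alpha(h)$, and no further. Acyclicity ignores the equalities and inequalities in a clause body, and so do these results. Both lower bounds survive, for a suitable program and an elementary (respectively, linear) growth of levels, if the truth of these constraints may be used free of charge (Theorem 7.1).

In relating our framework to Marchiori's, we also find that her theorem on up-acceptability needs an additional hypothesis (Example 3.3).

Section 2 fixes terminology, and Section 3 introduces semantic depth. The upper bounds are proven in Section 4 and the lower bounds in Sections 5, 6 and 7. Section 8 discusses related work.

## 2. Preliminaries

We use Prolog syntax. All programs are written in one language, which has infinitely many constants, and infinitely many function and relation symbols of each arity. Ground instances are taken in this language.

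A *literal* is an atom, a negated atom, or a *constraint*. A constraint is an equality $s=t$ or an inequality $\forall(s\neq t)$, in which some of the variables may be quantified. A *program* is a finite set of clauses $H\leftarrow L_1,\dots,L_n$.

Interpretations are Herbrand interpretations. A ground atom is *supported* in $I$ if it is the head of a ground clause instance whose body is true in $I$. A *supported model* is a model in which every true atom is supported, that is, a Herbrand model of Clark's completion. Let $Neg_P$ consist of the relations that occur negated in $P$ and those on which they depend. A model is *specialized* if every true atom with relation in $Neg_P$ is supported.

A *level mapping* $|\ |$ assigns natural numbers to ground atoms, with $|\neg A|=|A|$. An atom is *bounded* if the levels of its ground instances are bounded.

**Definition 2.1 (Acyclic and Acceptable Programs)** $P$ is *acyclic* w.r.t. $|\ |$ if $|H|>|L_i|$ for each ground instance $H\leftarrow L_1,\dots,L_n$ of a clause and each $L_i$ that is not a constraint. It is *acceptable* w.r.t. $|\ |$ and a specialized model $I$ if this holds whenever $I\models L_1,\dots,L_{i-1}$. □

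An acyclic program has a supported model, obtained by recursion on levels, and so it is acceptable. The next lemma is essentially due to Apt and Pedreschi (1993). We include a proof that covers constraints.

**Lemma 2.2** *Let $P$ be acceptable w.r.t. $|\ |$ and $I$. Then $P$ has exactly one supported model $M_P$, and every ground instance of a body literal that is true in $M_P$ is true in $I$.*

*Proof.* Put $H$ in $M$ if some ground instance with head $H$ has a body that is true in both $I$ and $M$. This is a recursion on $|H|$, since the atoms of a body true in $I$ have smaller levels. We have $M\subseteq I$ because $I$ is a model. By induction on levels, $M$ and $I$ agree on $Neg_P$. Hence body literals true in $M$ are true in $I$, and $M$ is a supported model.

Any other supported model agrees with $M$, again by induction on levels. Indeed, the value of a body is fixed by its literals up to the first one false in $M$, and the atoms of these literals have smaller levels than the head. □

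We identify a natural number with the numeral $s(\cdots s(0)\cdots)$. For any ground term $x$, the number of leading symbols $s$ in $x$ is denoted by $\langle x\rangle$. Exponents on functions denote iteration. Put

$$F_0(x)=x+1,\qquad F_{d+1}(x)=F_d^{\,x+1}(x),\qquad \alpha(n)=\min\{d\mid F_d(2)\ge n\}.$$

We use two standard facts (Löb & Wainer, 1970). The value $F_d(x)$ is non-decreasing in $d$ and $x$. Every unary primitive recursive function is bounded by some $F_r$ on all arguments $x\ge2$.

## 3. Semantic Depth

In this section we define proofs that mix acyclicity and acceptability freely. We then give an example and compare these proofs with Marchiori's.

A *marking* of a program is a set of occurrences of body literals other than constraints. Ground instances inherit the marks.

**Definition 3.1 (Step and Chain)** Fix a marking and a supported model $M$. Let $C=H\leftarrow L_1,\dots,L_n$ be a ground instance of a clause, and suppose that $L_i$ is not a constraint. The pair $(C,i)$ is a *step* from $H$ to the atom of $L_i$ if either

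- $L_i$ is unmarked, or
- $L_i$ is marked and $M\models L_1,\dots,L_{i-1}$.

In the second case the step is *semantic*, and $L_1,\dots,L_{i-1}$ are its *guards*. A *chain* is a finite, possibly empty, sequence of consecutive steps. □

**Definition 3.2 (Certificate and Semantic Depth)** A *certificate* for $P$ consists of a marking, a supported model, and a level mapping that strictly decreases along every step. The *semantic depth* $sd(A)$ of a ground atom $A$ is the largest number of semantic steps in a chain from $A$. A certificate is *clausal* if in each clause either all or none of the literals other than constraints are marked. □

Informally, an unmarked literal may be selected at any time, while a marked one waits for the literals to its left. With no marks we get acyclicity, and with all literals marked we get acceptability.

A program with a certificate is acceptable, so the model is necessarily $M_P$. This is the most favourable choice: by Lemma 2.2, a specialized model for which $P$ is acceptable could only admit more steps. To construct a certificate from a marking and a supported model, it suffices to bound the length of the chains from each ground atom, and to take the greatest length as its level.

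For acceptable $P$, the *height* $ht_P(A)$ is the greatest length of a chain from $A$ when all literals are marked. By Lemma 2.2 it is the least level mapping for which $P$ is acceptable. The chains that define height are chains for every marking. We put $ht_P(\neg A)=ht_P(A)$ and give constraints height $0$.

### 3.1 An Example: List Membership

An acceptable program *defines membership* if $member(x,y)$ is true in its supported model exactly when $y$ has the form $[y_1,\dots,y_{k-1},x|z]$ with $k\geq 1$. One such program is MEMBER:

```
1) member(X,[X|Z]) ←.
2) member(X,[Y|Z]) ← X ≠ Y, member(X,Z).
```

Let $pos(x,y)$ be the number of list cells of $y$ that precede the first element equal to $x$, or the number of all list cells if there is no such element. The height of $member(x,y)$ is $pos(x,y)$. Hence all the atoms

$$member(X,[X_1,\dots,X_{k-1},X|Z]),\qquad k\ge1, \tag{1}$$

are bounded. This certificate marks the recursive literal, and its semantic depth equals the height.

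MEMBER is also acyclic w.r.t. the number of list cells. That certificate has semantic depth $0$, but it leaves the atoms (1) unbounded.

### 3.2 Low- and Up-Acceptability

Let $P=P_1\cup R$, where $P_1$ *extends* $R$, meaning that no relation defined in $P_1$ occurs in $R$. Let $P\ominus R$ be $P_1$ with the literals defined in $R$ erased. Marchiori (1996b) introduces the following notions, relative to a level mapping.

- $P$ is *low-acceptable* if $R$ is acceptable, $P\ominus R$ is acyclic, and $|H|\ge|L|$ for each erased literal $L$ of a ground instance with head $H$.
- $P$ is *up-acceptable* if $R$ is acyclic, $P\ominus R$ is acceptable w.r.t. some $I$, and $|H|\ge|L|$ for each such $L$ whenever the retained literals to its left are true in $I$.

Theorem 5.5 of that paper implies that ground queries to an up-acceptable program terminate under the Prolog selection rule. This fails, because erasing a literal below a negation can make a guard false.

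**Example 3.3** Let $P_1$ consist of the first two clauses below, and $R$ of the third.

```
1) p(b) ← ¬ q(b), p(b).
2) q(X) ← r(X).
3) r(a) ←.
```

In $P\ominus R$, clause 2) becomes a fact. Let $I$ contain exactly the atoms with relation $q$. Give level $1$ to the atoms with relation $p$, and level $0$ to all others. Then $P$ is up-acceptable. In $P$ itself, however, $q(b)$ fails, so $p(b)$ calls itself forever. The example also contradicts Corollary 5.7 and Theorem 6.4 of that paper. □

**Proposition 3.4** *$P$ has a clausal certificate if it is low-acceptable, or if it is up-acceptable and no literal is erased from a clause defining a relation of $Neg_{P\ominus R}$. The certificate marks the clauses of the acceptable part, and adds $1$ to the levels of the atoms defined in $P_1$.*

*Proof.* Adding $1$ makes the inequalities for erased literals strict and preserves the others. In the first case, extend $M_R$ to a supported model of $P$ by recursion on levels.

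In the second case, let $J$ agree with $I$ on the relations defined in $P_1$ and with $M_R$ on those defined in $R$, and let all other relations be empty. Then $J$ and $I$ agree on $Neg_{P\ominus R}$, and retained literals true in $J$ are true in $I$. Hence $J$ is a model of $P$. A relation of $Neg_P$ that is defined in $P_1$ belongs to $Neg_{P\ominus R}$, and its clauses are unchanged by the erasure. Hence $J$ is specialized. So $P$ is acceptable w.r.t. $J$ and the new levels, and Lemma 2.2 lets us replace $J$ by $M_P$. □

Marchiori's planning program meets the additional condition on erased literals.

## 4. Reducing the Semantic Depth

We now rewrite an arbitrary acceptable program $P$. The new program has an acyclic lower part, which evaluates $P$ to a given depth. Its upper part searches for a sufficient depth.

### 4.1 Evaluation to a Given Depth

Represent the relations of $P$ by distinct function symbols, so that atoms can be used as terms. A ground term that represents no atom of $P$ is given height $0$.

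For an atom $B$, let $B^K$ be $eval(K,B)$ and let $(\neg B)^K$ be $\neg eval(K,B)$. For a constraint $c$, let $c^K$ be $c$. For each clause $H\leftarrow L_1,\dots,L_n$ of $P$, the program $R$ contains

$$eval(s(K),H)\leftarrow L_1^K,\dots,L_n^K,$$

where $K$ is a new variable. For each $L_i$ of the form $B$ or $\neg B$, it also contains

$$deep(s(K),H)\leftarrow L_1^K,\dots,L_{i-1}^K,\ deep(K,B).$$

The remaining clauses of $R$ are these. All auxiliary relations are new.

```
1) deep(0,A) ←.
2) plus(0,Y,Y) ←.
3) plus(s(X),Y,s(Z)) ← plus(X,Y,Z).
4) pow(E,K) ← dbl(E,s(0),0,K).
5) dbl(0,K,0,K) ←.
6) dbl(s(E),s(U),V,K) ← dbl(s(E),U,s(s(V)),K).
7) dbl(s(E),0,V,K) ← dbl(E,V,0,K).
```

Nothing in $R$ is marked. Chains from $eval(k,a)$, $deep(k,a)$ and $plus(k,y,z)$ have length at most $\langle k\rangle$. An atom $dbl(e,u,v,k)$ has at most one successor, and $(\langle e\rangle,\langle u\rangle)$ decreases lexicographically. So $R$ is acyclic.

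The atom $pow(e,k)$ is true exactly when $e$ is a numeral and $k=2^e$. Whatever $k$ is, its chains have length $O(2^{\langle e\rangle})$.

**Lemma 4.1** *Let $A$ be a ground atom with a relation of $P$, and let $k$ be a natural number.*

1. *If $ht_P(A)<k$, then $eval(k,A)\in M_R$ iff $A\in M_P$.*
2. *$deep(k,A)\in M_R$ iff $ht_P(A)\ge k$.*

*Proof.* Both claims are trivial for $k=0$. Assume them for $k$.

Suppose that $ht_P(A)\le k$. In an instance with head $A$, every literal whose predecessors are true is a constraint or has height less than $k$. Its translation therefore has the correct value. So the translated body has the same value as the original body, which proves claim 1.

For claim 2, consider the instances with head $A$ in which some literal other than a constraint has height at least $k$. In each, let $L_j$ be the first such literal. Then $ht_P(A)\ge k+1$ iff $L_1,\dots,L_{j-1}$ are true in one of these instances. By claim 2 for $k$, the atom $deep(k+1,A)$ is true iff $L_1^k,\dots,L_{j-1}^k$ are true in one of them. The two conditions are equivalent by claim 1 for $k$. □

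### 4.2 Searching for the Depth

The upper part increases an exponent $E$ until $2^E$ exceeds the height. It tests after every increment, so it never overshoots. Clause 8) is included for every relation $p$ of $P$.

```
 8) p(X1,...,Xn) ← top(0,0,p(X1,...,Xn)).
 9) top(D,J,A) ← grow(D,A,2,E), pow(E,K), ¬ deep(K,A), eval(K,A).
10) top(D,J,A) ← grow(D,A,2,E), pow(E,K), deep(K,A),
                 plus(J,D,D1), top(D1,s(J),A).
11) grow(0,A,E,s(E)) ← pow(E,K), deep(K,A).
12) grow(0,A,E,E) ← pow(E,K), ¬ deep(K,A).

13) grow(s(D),A,E,E1) ← iter(D,s(E),A,E,E1).
14) iter(D,0,A,E,E) ←.
15) iter(D,s(N),A,E,E2) ← iter(D,N,A,E,E1), grow(D,A,E1,E2).

16) grow(s(D),A,E,E2) ← grow(D,A,E,E1), grow(D,A,E1,E2).
```

Let $P'$ consist of $R$ and clauses 8)–15). In these clauses mark every body literal except the first. Let $P''$ consist of $R$ and clauses 8)–12) and 16). In these clauses mark every body literal.

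**Theorem 4.2** *Let $P$ be acceptable. The markings above extend to a certificate for $P'$ and a clausal certificate for $P''$. Both programs give the relations of $P$ the same meaning as $P$ does. If $A$ is a ground atom with a relation of $P$ and $h=ht_P(A)$, then $A$ has level $O(h+1)$ in both certificates, and*

1. *$sd(A)\le\alpha(h)+O(\sqrt{\alpha(h)}+1)$ in $P'$;*
2. *$sd(A)=O(\log\log(h+4))$ in $P''$.*

*The implied constants do not depend on $P$.*

*Proof.* Only relations of $R$ occur negated in the upper part. Its least fixpoint over $M_R$ is therefore a supported model. Put $G_d=F_d$ for $P'$, and $G_d(y)=y+2^d$ for $P''$. Fix a ground term $a$ of height $h$, and let $u$ be the least natural number with $2^u>h$.

*The meaning of grow.* The atom $grow(d,a,y,z)$ is true exactly when $d,y,z$ are numerals and

$$z=\max(y,\min(G_d(y),u)). \tag{2}$$

For $d=0$ this follows from Lemma 4.1. The general case follows by induction, since truncation at $u$ as in (2) commutes with composition of functions $G$ satisfying $G(y)\ge y$. In particular, if $grow(d,a,y,z)$ or $iter(d,n,a,y,z)$ is true, then $\langle z\rangle\le\max(\langle y\rangle,u)$. We call $y$ the *input* of these atoms.

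*Chains from grow and iter.* Take any ground atom $grow(d,a,y,z)$, and put $v=\max(\langle y\rangle,u)$. On a chain from it, each input is either inherited or produced by a true guard. So each input $y'$ has $\langle y'\rangle\le v$.

Passing from one $grow$ atom to the next removes one $s$ from the first argument. It takes at most $v+2$ steps, exactly one of which is semantic. When the first argument is $0$, the chain can enter $R$ at $pow(y',k)$, or at $deep(k,a)$ with $k\le2^v$. Hence the chain has

$$\text{length at most }\langle d\rangle(v+2)+O(2^v),\quad\text{and at most }\langle d\rangle+1\text{ semantic steps.} \tag{3}$$

A chain from $iter(d,n,a,y,z)$ ends within $\langle n\rangle+1$ steps, or by then reaches a $grow$ atom with first argument $d$ and input bounded in the same way. So these chains have bounded length too.

*Chains from top.* Put $v=\max(2,u)$, and let $\sigma$ be least with $G_\sigma(2)\ge u$. By (2), there is a step from $top(d,j,a)$ to another $top$ atom exactly when $d$ and $j$ are numerals and $d<\sigma$. It leads to $top(d+j,j+1,a)$, so only finitely many such steps can follow each other.

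Every other step leads to an atom $grow(d,a,2,e)$, or to an atom of $R$ whose chains have length $O(2^v+\langle j\rangle)$. Thus the chains from every ground atom have bounded length, and we have a certificate.

*Correctness and estimates.* From $top(0,0,a)$ one reaches the atoms $top(i(i-1)/2,\,i,\,a)$, up to the first whose first argument is at least $\sigma$. At this last atom the body of 10) is false, and by Lemma 4.1 clause 9) yields the truth value of $a$. At the earlier atoms the body of 9) is false, and clause 10) passes that value on. So the relations of $P$ keep their meaning.

All these atoms have $i\le\sqrt{2\sigma}+2$ and first argument at most $\sigma+i$. By (3), a chain from $A$ has at most $\sigma+O(\sqrt\sigma+1)$ semantic steps. Its length is $O((\sigma+1)v+2^v)$, which is $O(h+1)$ because $\sigma\le u$. Finally, $\sigma=\alpha(u)\le\alpha(h)$ for $P'$, and $\sigma=O(\log(u+2))$ for $P''$. □

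## 5. A Lower Bound for List Membership

In this section we show that the first bound of Theorem 4.2 is optimal up to its lower-order term.

Let $Q$ be any program that defines membership and has a certificate. Heights and truth refer to $Q$. Let $b\ge1$ bound the lengths of its clause bodies. Choose distinct constants $c_0,c_1,\dots$, different from $[\,]$, that do not occur in $Q$, and put

$$A_N=member(c_0,[c_1,\dots,c_N]).$$

For $k\ge1$, let $\pi_k$ replace every occurrence of $c_k$ by $c_0$. Then $A_N$ is false, while $\pi_kA_N$ is true for $1\le k\le N$. We assume that, for some non-decreasing function $\lambda$,

$$|A_N|\le\lambda(N)\quad\text{and}\quad|\pi_kA_N|\le\lambda(k)\qquad(1\le k\le N). \tag{4}$$

This holds, in particular, if $|member(x,y)|\le\lambda(pos(x,y))$ for all $x,y$.

The idea is as follows. A chain from $A_N$ survives $\pi_k$ unless one of its guards notices the replacement. A long chain must be destroyed by $\pi_k$ for every small $k$, because of (4). But a guard of small height notices only a few replacements.

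### 5.1 Identifying Constants

**Definition 5.1 (Simple Set)** A *pattern* is either the empty set or the set of ground instances of a tuple of terms built from variables and symbols of $Q$. A set of tuples is *$n$-simple* if it is a Boolean combination of at most $n$ patterns. □

Projections of patterns are patterns. By unification, so are intersections of patterns, and their inverse images under maps $\bar x\mapsto\bar t(\bar x)$ given by terms of $Q$. In particular, a constraint of $Q$ defines a $1$-simple set.

The next lemma is a counting version of quantifier elimination for term algebras (Kunen, 1987; Maher, 1988).

**Lemma 5.2** *A projection of an $n$-simple set is $2^n$-simple.*

*Proof.* Let $S_1,\dots,S_n$ be the patterns and $pr$ the projection. For $J\subseteq[1,n]$, put $S_J=\bigcap_{j\in J}S_j$. It suffices to express the projection of each cell $S=S_J\setminus\bigcup_{j\notin J}S_j$ as a Boolean combination of the $2^n$ patterns $pr(S_{J'})$.

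Suppose that $S_J$ is non-empty and is given by the tuple $(\bar s,\bar t)$, where $\bar s$ occupies the retained coordinates. Let $\bar x$ be the variables of $\bar s$, and $\bar y$ the other variables of $\bar t$. A point $\bar a\in pr(S_J)$ determines the values of $\bar x$. The points of $S_J$ above it correspond to arbitrary values of $\bar y$.

For $j\notin J$, the set $S_J\cap S_j$ is either empty or given by $(\bar s,\bar t)\theta_j$, where $\theta_j$ uses only symbols of $Q$. In the second case, call $j$ *full* if $\bar y\theta_j$ consists of distinct variables that do not occur in $\bar x\theta_j$.

If $j$ is full and $\bar a\in pr(S_{J\cup\{j\}})$, then every point of $S_J$ above $\bar a$ is in $S_j$. On the other hand, give $\bar y$ distinct constants that occur neither in $\bar a$ nor in $Q$. The resulting point can be in $S_j$ only if $j$ is full. Therefore

$$pr(S)=pr(S_J)\setminus\bigcup_{j\text{ full}}pr(S_{J\cup\{j\}}).\qquad\square$$

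For a sufficiently large integer $\kappa$, depending on $Q$, define

$$n_0=1,\qquad n_{m+1}=2^{\kappa n_m},\qquad T(m)=2n_{m+1}.$$

**Lemma 5.3** *Let $L$ be a ground atom with a relation of $Q$, or a ground instance of a body literal of $Q$. Then $L$ and $\pi_kL$ differ in truth value for at most $T(ht(L))$ values of $k$. If $L$ is a constraint, they differ for at most one.*

*Proof.* We first show that $\pi_k$ changes the membership of a tuple $\bar a$ in a pattern for at most one $k$. If $\bar a$ is in the pattern, so is every $\pi_k\bar a$. Conversely, suppose that $\pi_j\bar a$ and $\pi_k\bar a$ are in it, with $j\ne k$. Then $\bar a$ has the required symbols at the non-variable positions of the pattern. Two subterms of $\bar a$ that the pattern requires to be equal become equal under both $\pi_j$ and $\pi_k$. If they differed at some position, the two symbols there would be $c_0,c_j$ and also $c_0,c_k$, which is impossible. So $\bar a$ is in the pattern. This settles the case of constraints.

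Now apply the construction of Section 4.1 to $Q$. For each relation $p$ of $Q$, put

$$E_m^p=\{\bar a\mid eval(m,p(\bar a))\text{ is true}\},\qquad D_m^p=\{\bar a\mid deep(m,p(\bar a))\text{ is true}\}.$$

We claim that these sets are $n_m$-simple. For $m=0$ each is empty or contains all tuples. Each set for $m+1$ is a union of a fixed number of projections of $(1+bn_m)$-simple sets, where one pattern describes the clause head. By Lemma 5.2 it is $2^{\kappa n_m}$-simple, if $\kappa$ is large enough.

Let $p(\bar a)$ have height $m$. For all but $2n_{m+1}$ values of $k$, the tuples $\bar a$ and $\pi_k\bar a$ agree on membership in $D^p_{m+1}$ and in $E^p_{m+1}$. For those $k$, Lemma 4.1 shows first that $p(\pi_k\bar a)$ has height at most $m$, and then that it has the same truth value as $p(\bar a)$. □

### 5.2 The Weight of a Chain

The *weight* of a chain $\gamma$ is

$$w(\gamma)=2+\sum_L T(ht(L)),$$

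where $L$ runs over the guards of all its semantic steps, with repetitions.

**Lemma 5.4** *Every chain $\gamma$ from $A_N$ has length at most $\lambda(w(\gamma))$.*

*Proof.* If $N\le w(\gamma)$, use the first inequality of (4). Otherwise, by Lemma 5.3, there is a $k\le w(\gamma)$ such that $\pi_k$ leaves all the guards of $\gamma$ true. Since $c_k$ does not occur in $Q$, the map $\pi_k$ sends ground instances of a clause to ground instances of that clause. So it sends $\gamma$ to an equally long chain from $\pi_kA_N$. Now use the second inequality of (4). □

For a chain $\gamma$ from $A_N$, let $w^*(\gamma)$ be the greatest weight of a chain that begins with $\gamma$. It exists because the lengths of these chains and the heights of their guards are at most $|A_N|$. By Lemma 5.4,

$$ht(B)\le\lambda(w^*(\gamma))\quad\text{if }\gamma\text{ ends in }B. \tag{5}$$

Put $g(x)=x+T(\lambda(x))$, and let $\varepsilon$ be the empty chain at $A_N$. Each of $\pi_1,\dots,\pi_N$ changes the truth value of $A_N$. Thus Lemma 5.3 and (5) give

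$$N\le T(ht(A_N))\le g(w^*(\varepsilon)). \tag{6}$$

It remains to bound $w^*(\varepsilon)$ in terms of semantic depth. The difficulty is that a guard may itself have large height. However, every guard other than a constraint is reached by a step of its own, so the guards can be bounded from left to right.

**Lemma 5.5** *Let $\gamma$ be a chain from $A_N$ that ends in the head of a ground clause instance $C$. Whenever $(C,j)$ is a step, let $\gamma_j$ be $\gamma$ followed by that step. Let $\varphi$ be non-decreasing with $\varphi(x)\ge x$, and suppose that $w^*(\gamma_j)\le\varphi(w(\gamma_j))$ for all these $j$. Then, for every step $(C,i)$,*

$$w^*(\gamma_i)\le(g\circ\varphi)^b(w(\gamma)).$$

*Proof.* Let $L_1,\dots,L_n$ be the body of $C$. If $L_i$ is unmarked, then $w(\gamma_i)=w(\gamma)$ and the claim is immediate. Otherwise $L_1,\dots,L_{i-1}$ are true. For $j\le i$, put

$$w_j=w(\gamma)+\sum_{l<j}T(ht(L_l)).$$

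For $j<i$, either $L_j$ is a constraint, or $(C,j)$ is a step and $w(\gamma_j)\le w_j$. In both cases $ht(L_j)\le\lambda(\varphi(w_j))$, in the second by (5). Hence $w_{j+1}\le g(\varphi(w_j))$. Since $w(\gamma_i)=w_i$, we obtain

$$w^*(\gamma_i)\le\varphi(w_i)\le(g\circ\varphi)^i(w(\gamma)).\qquad\square$$

**Theorem 5.6** *Let $Q$ define membership and have a certificate satisfying (4). Then $sd(A_N)\to\infty$. If $\lambda$ is primitive recursive, then*

$$sd(A_N)\ge\alpha(N)-O(1),$$

*where the constant depends only on $Q$ and $\lambda$.*

*Proof.* Define

$$\iota(x)=(2b)^{\lambda(x)+1},\qquad V_0=g,\qquad V_{d+1}(x)=V_d^{\,\iota(x)}(x).$$

The functions $V_d$ are non-decreasing, and $V_d(x)\ge g(x)\ge x$. We claim that if a chain $\gamma$ from $A_N$ ends in an atom of semantic depth at most $d$, then

$$w^*(\gamma)\le V_d(w(\gamma)). \tag{7}$$

For $d=0$ we have $w^*(\gamma)=w(\gamma)$. Assume (7) for $d$, and let $\gamma$ end in $B$ with $sd(B)\le d+1$. Let $n$ be the greatest length of a chain from $B$ without semantic steps. We show by induction on $n$ that

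$$w^*(\gamma)\le V_d^{\,(2b)^{n+1}}(w(\gamma)).$$

A semantic step from $B$ leads to an atom of semantic depth at most $d$. Any other step leads to an atom of semantic depth at most $d+1$ with a smaller value of $n$. So Lemma 5.5 applies to every instance with head $B$, with $\varphi=V_d^{(2b)^n}$. This gives the stated bound, since $g\le V_d$ and $b(1+(2b)^n)\le(2b)^{n+1}$.

Steps that are not semantic add no weight, so $n\le\lambda(w(\gamma))$ by Lemma 5.4. This proves (7) for $d+1$.

Now take $d=sd(A_N)$. By (6) and (7),

$$N\le g(V_d(2)).$$

Each value of $d$ therefore occurs for only finitely many $N$.

If $\lambda$ is primitive recursive, so are $g$ and $2\iota$. Choose $r$ such that $F_r$ bounds both on arguments $x\ge2$. By induction on $d$, we have $V_d(x)\le F_{r+d}^2(x)$ for $x\ge2$. Indeed, with $y=F_r(x)$,

$$V_{d+1}(x)\le F_{r+d}^{\,2\iota(x)}(x)\le F_{r+d}^{\,y+1}(y)=F_{r+d+1}(y)\le F_{r+d+1}^2(x).$$

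Hence $N\le F_{r+d}^3(2)=F_{r+d+1}(2)$, that is, $d\ge\alpha(N)-r-1$. □

Since $A_N$ has height $N$ in MEMBER, this matches Theorem 4.2, including the leading coefficient.

The first assertion of the theorem has a consequence that involves no rate of growth. Call a body literal *recursive* if its relation equals, or depends on, the relation of the head.

**Corollary 5.7** *If a program defines membership and has a certificate in which all the atoms (1) are bounded, then some recursive literal is marked.*

*Proof.* Let $\lambda(k)$ be the greatest level among $A_0,\dots,A_k$ and the ground instances of the first $k$ atoms (1). Then (4) holds, so the semantic depth is unbounded. If no recursive literal were marked, a chain could never return to the relation from which it took a semantic step. The semantic depth would then be at most the number of relations. □

## 6. Splitting by Clauses

We now show that the second bound of Theorem 4.2 is optimal. For this we need a program for membership whose heights are much smaller than those of MEMBER.

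### 6.1 An Example: Fast Membership

Put $t_0=0$ and $t_{m+1}=2^{t_m}$, and let $\tau(x)$ be the least $m$ with $t_m\ge x$. The program FASTMEMBER checks a long path by storing its nodes at the leaves of a shallow binary tree. Coding sets by trees in this way is familiar from non-elementary lower bounds for term algebras (see Vorobyov & Voronkov, 1998).

```
 1) edge(tree,[U|V],U) ←.
 2) edge(tree,[U|V],V) ←.
 3) edge(skip(X),[Y|Z],Z) ← X ≠ Y.
 4) reach(M,E,U,U) ←.
 5) reach(s(M),E,U,V) ← reach(M,tree,Z,box(U)), ¬ stuck(M,E,V,Z).
 6) stuck(M,E,V,Z) ← reach(M,tree,Z,box(U)), ¬ next(M,E,V,Z,U).
 7) next(M,E,V,Z,U) ← edge(E,U,V).
 8) next(M,E,V,Z,U) ← edge(E,U,W), reach(M,tree,Z,box(W)).
 9) member(X,L) ← find(0,X,L).
10) find(M,X,L) ← reach(M,skip(X),L,[X|Z]).
11) find(M,X,L) ← reach(s(M),skip(X),L,V), ¬ reach(M,skip(X),L,V),
                  find(s(M),X,L).
```

**Lemma 6.1** *FASTMEMBER is acceptable and defines membership. The height of $member(x,y)$ lies between $\tau(pos(x,y))$ and $4\tau(pos(x,y))+5$.*

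*Proof.* Clauses 1)–8) are acyclic. Give $edge$ level $0$, and give $reach$, $next$ and $stuck$ with first argument $m$ the levels $3\langle m\rangle$, $3\langle m\rangle+1$ and $3\langle m\rangle+2$. Extending their model by the least fixpoint of 9)–11) gives a supported model of the whole program.

We claim that $reach(m,e,u,v)$ holds iff there is a path of at most $t_{\langle m\rangle}$ $e$-edges from $u$ to $v$. For $\langle m\rangle=0$ this is clause 4). Assume it for $m$, and put $t=t_{\langle m\rangle}$.

For a term $z$, let $Z$ be the set of all $u'$ such that $reach(m,tree,z,box(u'))$ holds. These are the contents of the boxes that are leaves of the binary tree $z$ at depth at most $t$. Hence $Z$ has at most $2^t$ elements, and every non-empty set of at most $2^t$ terms arises in this way.

The body of 5) says that $u\in Z$ and that every element of $Z$ has an $e$-edge to $v$ or into $Z$. Edges lead to proper subterms. Following them from $u$ therefore reaches $v$ in at most $2^t$ edges. Conversely, given a non-empty path of at most that length, take for $Z$ its nodes other than the last. Clause 4) covers the empty path, and the claim follows.

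The $skip(x)$-edges from $y$ form a single path with $pos(x,y)$ edges. Only its last node can have the form $[x|z]$, and it has this form exactly when $x$ is a member of $y$. For the head $find(m,x,y)$, the first two literals of 11) can both be true iff $pos(x,y)>t_{\langle m\rangle}$. So the program defines membership, and with all literals marked the chains from every ground atom have bounded length.

From $find(0,x,y)$, the recursive call of 11) can be made exactly $k=\tau(pos(x,y))$ times. The calls to $reach$ have level at most $3k+3$. Thus the height of $member(x,y)$ is at least $k$ and at most $1+k+1+(3k+3)$. □

Write $ht_F$ for height in FASTMEMBER, and put $h_N=ht_F(A_N)$. By the lemma, $h_N=\Theta(\tau(N))$.

### 6.2 A Lower Bound for Clausal Certificates

**Theorem 6.2** *Let $Q$ define membership and have a clausal certificate in which $|A|=O(ht_F(A)+1)$ for the ground atoms $A$ with relation $member$. Then $sd(A_N)=\Omega(\log\log h_N)$.*

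*Proof.* By Lemma 6.1, condition (4) holds with $\lambda$ a constant multiple of $\tau+1$. Put $e_0=0$ and $e_{d+1}=b(e_d+1)$. We claim that if a chain $\gamma$ from $A_N$ ends in an atom of semantic depth at most $d$, then

$$w^*(\gamma)\le g^{e_d}(w(\gamma)).$$

This is clear for $d=0$. For $d+1$, consider an extension of $\gamma$ that contains a further semantic step. Let $(C,i)$ be the first such step, and let $\gamma'$ be the part of the extension before it. Then $w(\gamma')=w(\gamma)$. Since the certificate is clausal, every step $(C,j)$ is semantic, and so leads to an atom of semantic depth at most $d$. Lemma 5.5, applied to $\gamma'$ with $\varphi=g^{e_d}$, proves the claim.

Take $d=sd(A_N)$. Since $e_d+1\le(2b)^d$, inequality (6) gives

$$N\le g^{(2b)^d}(2).$$

For large $n$ we have $2^{\kappa n}\le2^{2^n}$, so $n_m\le t_{2m+O(1)}$ and $\tau(T(m))=O(m+1)$. Also $\tau(x+y)\le\max(\tau(x),\tau(y))+1$. Hence there is a constant $K\ge2$ with $\tau(g(x))\le K\tau(x)$ for all $x\ge2$. It follows that

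$$\tau(N)\le2K^{(2b)^d}.$$

Taking logarithms twice and using $h_N=\Theta(\tau(N))$ gives the result. □

For FASTMEMBER with levels preserved up to a constant factor, splitting by clauses thus needs depth $\Theta(\log\log h_N)$ on $A_N$. Splitting by literals needs at most $(1+o(1))\alpha(h_N)$.

## 7. Constraints Free of Charge

One may feel that an inequality such as `X ≠ Y` is too simple to count as semantic information. Define a *relaxed certificate* as in Definition 3.2, except that $(C,i)$ counts as a step only if, in addition, the constraints to the left of $L_i$ are true.

Every certificate is a relaxed certificate with no greater semantic depth, so Theorem 4.2 still applies. MEMBER now needs no marks to attain its heights. Nevertheless, both lower bounds persist for FASTMEMBER.

**Theorem 7.1** *Let $Q$ define membership and have a relaxed certificate in which $|A|\le f(ht_F(A))$ for the ground atoms $A$ with relation $member$.*

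1. *If $f$ is a fixed iterate of $x\mapsto2^x$, then $sd(A_N)\ge\alpha(h_N)-O(1)$.*
2. *If $f$ is linear and the certificate is clausal, then $sd(A_N)=\Omega(\log\log h_N)$.*

*Proof.* The chains that define height are relaxed chains. Hence $Q$ is acceptable, and Lemma 5.3 applies. Condition (4) holds with the primitive recursive function $\lambda_0(x)=f(4\tau(x)+5)$. Moreover $\lambda_0(x)=o(x)$, since $x>t_{\tau(x)-1}$ for $x\ge1$. Choose $x_0$ such that $\lambda_0(x)\le x/(2b)$ for $x\ge x_0$.

Consider a chain from $A_N$ of length $n$ and weight $w$. In the proof of Lemma 5.4 we must now also preserve at most $bn$ constraints. Each excludes at most one value of $k$. So that proof gives

$$n\le\lambda_0(w+bn).$$

Either $w+bn<x_0$, or $2bn\le w+bn$ and hence $bn\le w$. In both cases $n\le\lambda_0(2w+x_0)$. Thus Lemma 5.4 holds with $\lambda(x)=\lambda_0(2x+x_0)$.

The remaining arguments use (4) only through that lemma, and apply unchanged to relaxed chains. The function $\lambda$ is primitive recursive, so $sd(A_N)\ge\alpha(N)-O(1)$. As $h_N\le N$ for large $N$, this proves claim 1. For linear $f$ we have $\lambda(x)=O(\tau(x)+1)$, and the proof of Theorem 6.2 gives claim 2. □

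## 8. Conclusion

We have determined how deeply the uses of a model must be nested in a termination proof, when the program may be rewritten and levels are preserved up to a constant factor. In the worst case the answer is $\Theta(\log\log h)$ for splitting by clauses and $(1+o(1))\alpha(h)$ for splitting by literals. These bounds concern nesting along a chain. They say nothing about the difficulty of finding the model, and the programs of Section 4 preserve depth of recursion rather than running time. The lower-order gap between Theorems 4.2 and 5.6 remains open.

We end with related work. Bossi, Cocco, Etalle and Rossi (2002) give modular termination proofs for GLP's that need no relation between the level mappings of the modules, but use a specialized model of the whole program. Drabent and Miłkowska (2005) replace that model by an approximate specification. Both make proofs for a given program easier, whereas our lower bounds range over all programs for a given relation. We know of no earlier quantitative bound of this kind.

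Depth counters were used by Martin and King (1997) and by Pedreschi, Ruggieri and Smaus (2002) to free definite programs from the selection rule, with the initial value of the counter obtained from a level mapping. Section 4.1 adapts that device to negation, and Section 4.2 finds the value by iterative deepening (Korf, 1985). The induction in Theorem 5.6 resembles the analysis of nested loops by Meyer and Ritchie (1967). What makes it applicable here is Lemma 5.4, which bounds the length of a chain by the information in its guards.
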